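\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\PROP}{\operatorname{PROP}}

\title{The Exact Sharing Threshold for Maximin Share Guarantees\\
with Additive Valuations and Equal-Share Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge2$ agents with non-negative additive valuations over
indivisible goods. A good may be given to as many as $k$ agents, who split its
value equally. Salavcova, \v{C}ern\'y and Biswas showed that $k\ge n/2$
guarantees every agent her maximin share (MMS) when $n$ is even, and obtained a
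weaker share when $n$ is odd. Wong, Luan and Biswas showed that
$k\le\sqrt n-1$ is not enough. We determine the threshold for every $n$: exact
MMS allocations exist in all instances if and only if $k\ge n-n/p$, where $p$
is the smallest prime factor of $n$.
(1)~For $k=n-n/p$, we construct an exact MMS allocation, in polynomial time
when the agents' MMS partitions are given.
(2)~We construct an instance with $n^n$ goods that has no MMS allocation for
any smaller $k$.
Thus $n/2$ is optimal for even $n$, while the threshold is $2n/3$ for odd
multiples of three and $n-1$ for primes.
\end{abstract}

\section{Introduction}

Fair allocation of indivisible goods asks what can be promised to every agent
when the goods cannot be cut~\cite{survey}. A standard benchmark is the
\emph{maximin share} (MMS) of Budish~\cite{Budish}: the value that an agent
secures if she splits the goods into $n$ bundles and is left with the worst one.

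With three or more agents, it may be impossible to give everyone this value,
even under additive valuations~\cite{KPW,FST}. One response is to settle for a
fraction of it. A fraction of $7/9$ is always achievable~\cite{HZ}, and no
fraction above $20/21$ is~\cite{EG}.

Another response is to keep the benchmark and let goods be shared. In the model
of Salavcova, \v{C}ern\'y and Biswas~\cite{SCB}, each good has at most $k$
users, and sharing reduces its value to each of them. Under \emph{equal-share}
costs, each of $\ell$ users gets a $1/\ell$ fraction of her value, as when they
take turns on a machine. Sharing then adds flexibility without adding supply.
The main existence theorem of~\cite{SCB} says that, under these costs,
$k\ge n/2$ gives exact MMS if $n$ is even. If $n$ is odd, it gives the weaker
share computed with $n+1$ bundles. That paper leaves open how large $k$ has to be:

\begin{center}
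\emph{What is the smallest sharing limit that guarantees exact MMS to $n$ agents?}
\end{center}

Wong, Luan and Biswas~\cite{WLB} recently showed that this limit is at least
$\lfloor\sqrt n\rfloor$, and that $k=2$ suffices for three agents. They list
the range between their lower bound and $n/2$ as open. For odd $n\ge5$, neither
paper gives exact MMS under equal-share costs with any $k<n$.

We answer the question for additive valuations, equal-share costs and every
$n\ge2$. The answer is $n-n/p$, where $p$ is the smallest prime factor of $n$
(Theorem~\ref{thm:main}). Our contributions are the following.

\begin{enumerate}
\item In Section~\ref{sec:upper}, we show that $k=n-n/p$ suffices
(Theorem~\ref{thm:upper}). This extends the exact guarantee of~\cite{SCB} from
even $n$ to all $n$. The main case is odd composite $n$, for which we give the
\emph{Shared Team-Division Algorithm}. It runs in polynomial time once an MMS
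partition of each agent is given.

\item In Section~\ref{sec:lower}, we show that no smaller $k$ suffices, using
an instance with $n^n$ goods (Theorem~\ref{thm:lower}). This raises the lower
bound from $\lfloor\sqrt n\rfloor$ to its exact, linear value. In particular,
the bound $n/2$ of~\cite{SCB} is optimal for even $n$, and
$k=\lceil n/2\rceil$ does not guarantee exact MMS for any odd $n\ge5$.
\end{enumerate}

\section{Related Work}

Several ways of relaxing exclusive ownership have been studied. If goods may be
split in arbitrary proportions, proportional allocations exist, and the aim is
to split few goods~\cite{SS,BBS}. If goods may be duplicated for free, one
extra copy of each good restores MMS under additive
valuations~\cite{BRS,Akrami}. In the cost-sensitive model, the bag-filling
algorithm of~\cite{SCB} gives a $(1-1/k)$ fraction of MMS under equal-share
costs. Pairwise sharing gives exact MMS if each user loses at most one third of
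a shared good's value~\cite{WLB}.

Our positive results build on the following ideas. Letting every small group of
agents divide all of the goods generalizes the pairing argument of~\cite{SCB}.
Proposition~\ref{prop:prime} uses one round of the lone-divider
method~\cite{Kuhn,AS} and extends the three-agent argument of~\cite{WLB}.
Lemma~\ref{lem:ranks} is a version of the reduction to a common ranking due to
Bouveret and Lema\^itre~\cite{BL}; Farhat~\cite{Farhat} gives such a reduction
for allocations with extra copies. For $p=3$, forming compatible groups is
closely related to the Ramsey theorem for matchings~\cite{CL}, although our
proof does not use that theorem.

Our counterexample follows Kurokawa, Procaccia and Wang~\cite{KPW} in adding
small individual perturbations to a rigid common valuation. Wong et
al.~\cite{WLB} place the goods in an $n\times n$ matrix and force each agent's
shares to have vanishing mixed differences. We use this device in $n$
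dimensions, one for each agent. The set of goods $[n]^n$ also appears in a
lower bound of Akrami et al.~\cite{Akrami} for copies under non-additive
valuations.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$. An instance $(N,M,v)$ consists of agents $N=[n]$
with $n\ge2$, a finite set $M$ of goods, and a non-negative additive valuation
$v_i$ for each agent $i$. The \emph{maximin share} and the \emph{proportional
share} of $i$ are
\[
\MMS_i=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]}v_i(P_j),
\qquad \PROP_i=\frac{v_i(M)}{n},
\]
where the maximum is over partitions of $M$ into $n$ possibly empty parts.
Clearly $\MMS_i\le\PROP_i$. For each agent $i$ we fix an \emph{MMS partition}
$(P^i_1,\dots,P^i_n)$, that is, one attaining the maximum. We call its parts
the \emph{pieces of $i$}, and we distinguish pieces by their indices.

Throughout, $p$ is the smallest prime factor of $n$, and
\[
r=n/p,\qquad q=p-1.
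\]
Thus $n-n/p=qr$. If $n$ is composite, then $r\ge p$.

\section{Problem Formulation}

We use the model of~\cite{SCB}.

\begin{definition}
For a tuple $A=(A_1,\dots,A_n)$ of subsets of $M$, let
$N_g(A)=\{i: g\in A_i\}$. The tuple is a \emph{$k$-sharing allocation} if
$1\le|N_g(A)|\le k$ for every good $g$. Given costs $c_g(\ell)\in[0,1]$ with
$c_g(1)=0$, the \emph{utility} of agent $i$ is
\[
u_i(A)=\sum_{g\in A_i}\bigl(1-c_g(|N_g(A)|)\bigr)\,v_i(g).
\]
We call $A$ an \emph{MMS allocation} if $u_i(A)\ge\MMS_i$ for all $i\in N$.
\end{definition}

The costs are \emph{equal-share} if $c_g(\ell)=1-1/\ell$. They are
\emph{generous} if they are non-decreasing in $\ell$ and
$c_g(\ell)\le1-1/\ell$. Costs are equal-share unless we say otherwise, so
$u_i(A)=\sum_{g\in A_i}v_i(g)/|N_g(A)|$.

\begin{definition}
The \emph{sharing threshold} $k^*(n)$ is the least $k$ such that every instance
with $n$ agents has a $k$-sharing MMS allocation under equal-share costs.
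\end{definition}

Giving every good to everyone shows that $k^*(n)\le n$. Any $k\ge k^*(n)$ also
works, because $k$ is only an upper limit on the number of users.

\section{Exact MMS under Cost-Sensitive Sharing}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $p$ be the smallest prime factor of $n$. For non-negative
additive valuations and equal-share costs,
\[
k^*(n)=n-\frac np .
\]
\end{theorem}

The two inequalities are Theorems~\ref{thm:upper} and~\ref{thm:lower}. As
observed in~\cite{SCB}, an MMS allocation for equal-share costs remains one for
any generous costs. Since equal-share costs are themselves generous, $n-n/p$ is
also the least limit that works for all generous cost models.
Table~\ref{tab} compares the theorem with earlier bounds.

\begin{corollary}
Under equal-share costs, the limit $k=\lceil n/2\rceil$ guarantees exact MMS if
and only if $n$ is even or $n=3$. The limit $k=2$ guarantees it if and only if
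$n\le4$.
\end{corollary}
\begin{proof}
We have $k^*(n)=n/2$ for even $n$ and $k^*(3)=2$. For odd $n\ge5$ we have
$k^*(n)\ge 2n/3>(n+1)/2$.
\end{proof}

\begin{table}[t]
\centering
\caption{The sharing threshold and earlier bounds on it.}\label{tab}
\smallskip
\begin{tabular}{l|ccccccccccc}
$n$ & 3&4&5&6&7&9&15&16&25&35&100\\ \hline
Earlier lower bound~\cite{KPW,WLB} & 2&2&2&2&2&3&3&4&5&5&10\\
Earlier upper bound~\cite{SCB,WLB} & 2&2&5&3&7&9&15&8&25&35&50\\
$k^*(n)$ & 2&2&4&3&6&6&10&8&20&28&50
\end{tabular}
\end{table}

\subsection{Sharing among All but One of the Agents}

We begin with a bound that holds for all $n$ and equals $n-n/p$ when $n$ is prime.

\begin{proposition}\label{prop:prime}
Every instance has an $(n-1)$-sharing allocation $A$ with $u_1(A)\ge\MMS_1$ and
$u_a(A)\ge\PROP_a$ for all $a\ne1$.
\end{proposition}
\begin{proof}
Consider the pieces of agent~1. Agent~1 accepts all of them, and an agent
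$a\ne1$ accepts those worth at least $\PROP_a$ to her. Let $\Gamma(X)$ be the
set of pieces accepted by some agent in $X$. Choose $X\subseteq N$ maximizing
$|X|-|\Gamma(X)|$, taking $X=\emptyset$ if the maximum is zero. Then
$1\notin X$.

By maximality, $|\Gamma(Y)\setminus\Gamma(X)|\ge|Y|$ for all
$Y\subseteq N\setminus X$. By Hall's theorem, the agents outside $X$ can be
given distinct accepted pieces outside $\Gamma(X)$. They hold these pieces
exclusively. If $X=\emptyset$, we are done. Otherwise the agents of $X$, of
whom there are at most $n-1$, share all remaining goods. Each $a\in X$ values
these goods at no less than $v_a(M)-(n-|X|)\PROP_a=|X|\PROP_a$, so her utility
is at least $\PROP_a$.
\end{proof}

\subsection{Sharing within Teams}

A \emph{team} is a set of $p$ agents, one of whom is its \emph{divider}. The
other $q$ members are \emph{choosers}. For $s\in[q]$, a team is
\emph{$s$-feasible} if each member can be given $sr$ distinct pieces of the
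divider so that every piece goes to exactly $s$ members, and every chooser $a$
values her pieces at no less than $sr\cdot\PROP_a$ in total.

\begin{lemma}\label{lem:combine}
Suppose that $N$ is partitioned into $r$ teams, all of which are $s$-feasible
for the same $s\in[q]$. Then there is an $sr$-sharing MMS allocation in which
every chooser gets at least her proportional share.
\end{lemma}
\begin{proof}
Give each agent the union of her pieces. Every good has $s$ users in each team,
so it has exactly $sr$ users, and $u_a(A)=v_a(A_a)/(sr)$. For a chooser, this
is at least $\PROP_a$. A divider holds $sr$ of her own pieces, each worth at
least her maximin share.
\end{proof}

If $p=2$, every team is $1$-feasible, since the chooser can take her $n/2$ best
pieces. This recovers the even case of~\cite{SCB}. For odd $p$, the values of
$s$ that suit a team depend on its members, and the difficulty is to make all
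teams agree on one value. \emph{From here until Theorem~\ref{thm:upper}, $n$ is
odd and composite}, so $p$ is odd and $r\ge p$.

Fix a divider $i$. For an agent $a\ne i$, let $e^a_1\ge\dots\ge e^a_n$ be the
numbers $v_a(P^i_j)-\PROP_a$, $j\in[n]$, in sorted order. For a set of ranks
$Q\subseteq[n]$, put $e^a(Q)=\sum_{\ell\in Q}e^a_\ell$. Note that $e^a([n])=0$.
The next lemma, proved in Appendix~\ref{app}, lets us distribute ranks in place
of pieces.

\begin{lemma}\label{lem:ranks}
Suppose that each member $a$ of a team is assigned a set $Q_a\subseteq[n]$ of
size $sr$, that every rank lies in exactly $s$ of these sets, and that
$e^a(Q_a)\ge0$ for every chooser $a$. Then the team is $s$-feasible.
\end{lemma}

We summarize a chooser's valuation by one integer. For $\sigma\in[r+q]$, let
\[
R_\sigma=\{\sigma,\ \sigma+q,\ \dots,\ \sigma+(r-1)q\}\subseteq[n].
\]
These sets are spaced like the turns of a round-robin among $q$ agents, and any
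$q$ consecutive ones are pairwise disjoint. The \emph{level} $\tau_i(a)$ is the
number of $\sigma\in[r+q]$ with $e^a(R_\sigma)\ge0$. Since $e^a(R_\sigma)$ is
non-increasing in $\sigma$,
\begin{equation}\label{eq:level}
e^a(R_\sigma)\ge0\iff\sigma\le\tau_i(a).
\end{equation}
An agent of high level is content to receive a union of such sets, and an agent
of low level is content to receive the complement of such a union.

\begin{lemma}\label{lem:team}
Let $s\in[q]$ and $\lambda\in\{0,\dots,r-1\}$. A team with divider $i$ and
choosers $a_1,\dots,a_q$ is $s$-feasible if
\[
\tau_i(a_t)\le\lambda+t\ \text{ for all }t<s
\qquad\text{and}\qquad
\tau_i(a_t)\ge\lambda+t\ \text{ for all }t>s .
\]
No condition is placed on $a_s$.
\end{lemma}
\begin{proof}
Let $\theta\in[r+1]$, to be chosen below, and put $B_t=R_{\theta+t-1}$ for
$t\in[q]$. These sets are pairwise disjoint. For $x\in[s]$ and $y\in[p-s]$,
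define
\[
K_x=[n]\setminus\bigcup_{y'\in[p-s]}B_{x+y'-1},
\qquad
T_y=\bigcup_{x'\in[s]}B_{x'+y-1}.
\]
Each of these $p$ sets has size $sr$. Consider a rank in $B_t$. The number of
sets $K_x$ that omit it and the number of sets $T_y$ that contain it both equal
the number of pairs $(x,y)$ with $x+y-1=t$. A rank in no $B_t$ lies in every
$K_x$ and in no $T_y$. Hence every rank lies in exactly $s$ of the $p$ sets.
By~\eqref{eq:level} and $e^a([n])=0$,
\begin{equation}\label{eq:accept}
e^a(K_x)\ge0\ \text{ if }\tau_i(a)\le\theta+x-2,
\qquad
e^a(T_y)\ge0\ \text{ if }\tau_i(a)\ge\theta+y+s-2 .
\end{equation}

If $\tau_i(a_s)\ge\lambda+s$, take $\theta=\lambda+1$. Assign $K_1$ to the
divider, $K_{t+1}$ to $a_t$ for $t<s$, and $T_{t-s+1}$ to $a_t$ for $t\ge s$.

Otherwise, take $\theta=\lambda+2$. Assign $K_t$ to $a_t$ for $t\le s$,
$T_{t-s}$ to $a_t$ for $t>s$, and $T_{p-s}$ to the divider.

In both cases, \eqref{eq:accept} asks for $\tau_i(a_t)\le\lambda+t$ when $a_t$
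gets a set $K_x$, and for $\tau_i(a_t)\ge\lambda+t$ when she gets a set $T_y$.
These inequalities hold, so Lemma~\ref{lem:ranks} applies.
\end{proof}

\subsection{Exact MMS via Shared Team-Division}

Algorithm~\ref{alg} finds $r$ teams that satisfy Lemma~\ref{lem:team} with a
common $s$. Phase~1 examines each agent $i$ as a potential divider. It computes
a parameter $\lambda_i$ and a number $d_i$ such that $d_i/r$ is roughly the
value of $s$ suited to her. Phase~2 selects $r$ dividers who are consecutive in
the order of the $d_i$, and matches the other agents to them.

\begin{algorithm}[t]
\caption{Shared Team-Division Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An instance with $n$ odd and composite, and an MMS partition of each agent.
\ENSURE An $(n-n/p)$-sharing MMS allocation.
\item[] \textbf{Phase 1}
\STATE For each $i\in N$, compute the levels $\tau_i(\cdot)$ and the numbers
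$\lambda_i,b_i,d_i$ of Lemma~\ref{lem:cut}
\STATE Renumber the agents so that $d_1\le\dots\le d_n$
\item[] \textbf{Phase 2}
\FOR{$x\in\{0,\dots,n-r\}$ and $s\in[q]$}
\STATE $D_x\gets\{x+1,\dots,x+r\}$
\IF{the slot graph $\mathcal G(D_x,s)$ has a perfect matching}
\STATE For each $i\in D_x$, form the team with divider $i$ in which $a_t$ is
the agent matched to $(i,t)$
\RETURN the allocation given by Lemmas~\ref{lem:team} and~\ref{lem:combine}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cut}
For every agent $i$ there are $\lambda_i\in\{0,\dots,r-1\}$ and
$b_i\in\{0,\dots,q\}$ such that the sets
\[
L^i_t=\{a\ne i:\tau_i(a)\le\lambda_i+t\},\qquad
H^i_t=\{a\ne i:\tau_i(a)\ge\lambda_i+t\}
\]
and the number $d_i=|L^i_{b_i}|$ satisfy:
\begin{enumerate}
\item $b_ir\le d_i<(b_i+1)r$;
\item $|L^i_t|\ge(t+1)r$ for $1\le t<b_i$;
\item $|H^i_t|\ge(p-t+1)r$ for $b_i+1<t\le q$.
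\end{enumerate}
\end{lemma}
\begin{proof}
Sort the levels of the other agents as $\tau_{(1)}\le\dots\le\tau_{(n-1)}$, and
put $h_t=\tau_{(tr)}-t$ for $t\in[q]$. Since $r>q$, some
$\lambda_i\in\{0,\dots,r-1\}$ differs from every $h_t$. We have
$h_{t+1}\ge h_t-1$, so $h_t>\lambda_i$ implies $h_{t+1}>\lambda_i$. Hence there
is $b_i\in\{0,\dots,q\}$ with
\[
\tau_{(tr)}\le\lambda_i+t-1\quad(1\le t\le b_i),
\qquad
\tau_{(tr)}\ge\lambda_i+t+1\quad(b_i<t\le q).
\]
The first inequality at $b_i$ and the second at $b_i+1$ give the two bounds
in~(1). The lower bound is trivial if $b_i=0$, and the upper bound is trivial
if $b_i=q$. The first inequality at $t+1$ gives~(2). The second at $t-1$ gives
$|H^i_t|\ge n-(t-1)r$, which is~(3).
\end{proof}

Let $D$ be a set of $r$ dividers and let $s\in[q]$. The \emph{slot graph}
$\mathcal G(D,s)$ is bipartite. One side consists of the $qr$ \emph{slots}
$(i,t)\in D\times[q]$, and the other of the $qr$ agents in $N\setminus D$. The
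neighborhood of $(i,t)$ is
\[
L^i_t\setminus D\ \text{ if }t<s,\qquad
N\setminus D\ \text{ if }t=s,\qquad
H^i_t\setminus D\ \text{ if }t>s .
\]
By Lemma~\ref{lem:team}, a perfect matching partitions $N$ into $s$-feasible teams.

To see when a perfect matching exists, put $d'_i=|L^i_{b_i}\setminus D|$ for
$i\in D$. The sets $L^i_{b_i}$ and $H^i_{b_i+1}$ partition $N\setminus\{i\}$, so
\begin{equation}\label{eq:dprime}
d_i-(r-1)\le d'_i\le d_i,\qquad |H^i_{b_i+1}\setminus D|=qr-d'_i .
\end{equation}
We say that $s$ is \emph{too large} for $D$ if
\begin{itemize}
\item[(L1)] some $i\in D$ has $d_i<(s-1)r$, or
\item[(L2)] for some $j\in[r]$, at least $j$ agents $i\in D$ have $d'_i<(s-2)r+j$.
\end{itemize}
We say that $s$ is \emph{too small} for $D$ if
\begin{itemize}
\item[(S1)] some $i\in D$ has $d_i\ge(s+1)r$, or
\item[(S2)] for some $j\in[r]$, at least $j$ agents $i\in D$ have $d'_i>(s+1)r-j$.
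\end{itemize}

\begin{lemma}\label{lem:hall}
If $s$ is neither too large nor too small for $D$, then $\mathcal G(D,s)$ has a
perfect matching.
\end{lemma}
\begin{proof}
Since (L1) and (S1) fail, $b_i\in\{s-1,s\}$ for all $i\in D$. Suppose that
Hall's condition fails, so a set $X$ of slots has a neighborhood $U$ with
$|U|<|X|$. Then $X$ contains no slot $(i,s)$.

Consider a divider $i$ with at least one slot in $X$. Let $\alpha\le s-1$ and
$\beta\le q-s$ count her slots $(i,t)\in X$ with $t<s$ and with $t>s$,
respectively. Let $W$ be the union of $L^i_\alpha$ (omitted if $\alpha=0$) and
$H^i_{p-\beta}$ (omitted if $\beta=0$). The union is disjoint because
$\alpha<s<p-\beta$. The sets $L^i_t$ grow with $t$ and the sets $H^i_t$ shrink,
so $U\supseteq W\setminus D$. In particular, $|U|\ge|W|-(r-1)$.
Lemma~\ref{lem:cut} gives the following bounds.
\begin{itemize}
\item If $\alpha>0$, then $|L^i_\alpha|\ge(\alpha+1)r$, except when
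$\alpha=b_i=s-1$. In that case $|L^i_\alpha|=d_i\ge\alpha r$.
\item If $\beta>0$, then $|H^i_{p-\beta}|\ge(\beta+1)r$, except when
$\beta=q-s$ and $b_i=s$. In that case $|H^i_{p-\beta}|=n-1-d_i\ge\beta r$.
\end{itemize}
The two exceptions require different values of $b_i$. Therefore
$|W|\ge(\alpha+\beta+1)r$, and hence $|U|>(\alpha+\beta)r$, unless $i$ is of one
of two kinds:
\begin{itemize}
\item[(A)] $\beta=0$ and $\alpha=b_i=s-1$. Then $|U|\ge d'_i$.
\item[(B)] $\alpha=0$, $\beta=q-s$ and $b_i=s$. Then $|U|\ge qr-d'_i$
by~\eqref{eq:dprime}.
\end{itemize}

Let $\kappa\ge1$ be the largest number of slots that a divider has in $X$, and
let $j$ dividers attain it. Then
\[
|U|<|X|\le(\kappa-1)r+j\le\kappa r,
\]
so each of these $j$ dividers is of kind (A) or (B). The numbers $s-1$ and
$q-s$ differ, because their sum $p-2$ is odd. Hence all $j$ dividers are of the
same kind. If it is (A), then $\kappa=s-1$ and each has $d'_i<(s-2)r+j$, which
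is (L2). If it is (B), then $\kappa=q-s$ and each has $qr-d'_i<(q-s-1)r+j$,
which is (S2). Both contradict the hypothesis.
\end{proof}

It remains to show that one of the sets $D_x$ admits such a value of $s$. We do
this by counting.

\begin{proposition}\label{prop:window}
Phase~2 of Algorithm~\ref{alg} finds a perfect matching.
\end{proposition}
\begin{proof}
Call $x\in\{0,\dots,n-r\}$ \emph{bad} if every $s\in[q]$ is too large or too
small for $D_x$. By Lemma~\ref{lem:hall}, it suffices to show that some $x$ is
not bad.

Let $x$ be bad. Since $0\le d_i<n$ and $0\le d'_i\le qr$, the value $1$ is not
too large and the value $q$ is not too small. Let $s$ be the largest value that
is too small. Then $s\in[q-1]$, and $s+1$ is too large. We claim that there are
$1\le t_1<t_2\le r$ with
\begin{equation}\label{eq:cross}
d_{x+t_1}\le sr+t_1-2,\qquad d_{x+t_2}\ge sr+t_2 .
\end{equation}
Take $t_1=1$ if $s+1$ satisfies (L1). Otherwise take $t_1=j$, where $j$
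witnesses (L2) for $s+1$. Take $t_2=r$ if $s$ satisfies (S1). Otherwise take
$t_2=r-j'+1$, where $j'$ witnesses (S2) for $s$. The
inequalities~\eqref{eq:cross} follow from~\eqref{eq:dprime} and the order of
the $d_i$. They imply $t_1\ne t_2$, so $t_1<t_2$ if $t_1=1$ or $t_2=r$. In the
remaining case, $j$ dividers have $d'_i<sr$ and $j'$ dividers have $d'_i>sr$.
Then $j+j'\le r$, and again $t_1<t_2$. This proves the claim.

Let $t$ be the largest index in $\{t_1,\dots,t_2-1\}$ with $d_{x+t}<sr+t$. Then
\[
d_{x+t}<sr+t<d_{x+t+1},
\qquad\text{so}\qquad
x=\bigl|\{i\in N:d_i<sr+t\}\bigr|-t .
\]
Thus $x$ is determined by the pair $(s,t)\in[q-1]\times[r-1]$. At most
$(q-1)(r-1)$ of the $qr+1$ values of $x$ are therefore bad.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $n\ge2$, every instance with $n$ agents has an $(n-n/p)$-sharing MMS
allocation under equal-share costs, in which at least $n-n/p$ agents get their
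proportional share or more. Given an MMS partition of each agent, such an
allocation can be computed in polynomial time.
\end{theorem}
\begin{proof}
If $n$ is prime, use Proposition~\ref{prop:prime}. If $n$ is even, use
Lemma~\ref{lem:combine} with $s=1$ and arbitrary teams. If $n$ is odd and
composite, Proposition~\ref{prop:window} and Lemma~\ref{lem:team} give $r$
teams that are $s$-feasible for a common $s\le q$. Lemma~\ref{lem:combine} then
gives the allocation, since $sr\le qr=n-n/p$.

The computation consists of sorting, polynomially many bipartite matching
problems, and one matroid partition per team (Appendix~\ref{app}). The set $X$
in Proposition~\ref{prop:prime} can be read off a maximum matching.
\end{proof}

\section{Impossibility of MMS below the Threshold}\label{sec:lower}

In this section $n\ge2$ is arbitrary.

\begin{theorem}\label{thm:lower}
For every $n\ge2$, there is an instance with $n$ agents, $n^n$ goods and
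strictly positive additive valuations that, under equal-share costs, has no
$k$-sharing MMS allocation for any $k<n-n/p$.
\end{theorem}

\subsection{The Instance}

Let $M=[n]^n$ and $g^*=(1,\dots,1)$. A \emph{slab} is a set
$S_{i,j}=\{g\in M:g_i=j\}$. We view additive functions as vectors in
$\mathbb R^M$. Let $V$ be the span of the indicator vectors of the slabs. It
consists of the vectors of the form $x(g)=\sum_i f_i(g_i)$. The fractions of
the goods that an agent holds in an allocation form a vector in the finite set
$\mathcal X=\{0,1,\frac12,\dots,\frac1n\}^M$.

\begin{lemma}\label{lem:base}
There is a strictly positive $w\in\mathbb R^M$ such that $w(S_{i,j})=1$ for all
$i,j$, and every $x\in\mathcal X$ with $\langle w,x\rangle=1$ lies in $V$.
\end{lemma}
\begin{proof}
For each $x\in\mathcal X\setminus V$, the vectors of $V^\perp$ orthogonal to
$x$ form a proper subspace of $V^\perp$. Finitely many proper subspaces cannot
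cover $V^\perp$, so some $y\in V^\perp$ has $\langle y,x\rangle\ne0$ for all
such $x$. Put $w(g)=n^{1-n}+\delta y(g)$. Every slab has weight $1$, whatever
the value of $\delta$. For each $x\in\mathcal X\setminus V$, only one value of
$\delta$ gives $\langle w,x\rangle=1$. Choose $\delta$ outside these finitely
many values and so close to zero that $w$ is positive.
\end{proof}

For each agent $a$, define the perturbation
$z_a(g)=\sum_{i\ne a}\bigl(n\cdot\mathbf 1[g_i=1]-1\bigr)$. On the slab
$S_{i,j}$, every coordinate other than $i$ takes each value equally often. Hence
\begin{equation}\label{eq:z}
z_a(S_{a,j})=0,\qquad
z_a(S_{i,j})=n^{n-1}\bigl(n\cdot\mathbf 1[j=1]-1\bigr)\quad(i\ne a).
\end{equation}
Choose $\gamma>0$ such that no $x\in\mathcal X$ has
$1-\gamma\le\langle w,x\rangle<1$. The valuations are
\[
v_a=w+\varepsilon z_a ,
\]
where $\varepsilon>0$ is so small that, for all $a$, the vector $v_a$ is
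positive and $\varepsilon\sum_g|z_a(g)|\le\gamma$. The slabs
$S_{a,1},\dots,S_{a,n}$ partition $M$, and each is worth exactly $1$ to $a$.
Therefore $\MMS_a=1$.

\subsection{The Structure of MMS Allocations}

Let $A$ be a $k$-sharing MMS allocation of this instance, with $1\le k<n$. Put
$x_a(g)=1/|N_g(A)|$ if $g\in A_a$, and $x_a(g)=0$ otherwise. Then
$u_a(A)=\langle v_a,x_a\rangle$, and $\sum_a x_a(g)=1$ for all $g$.

\begin{lemma}\label{lem:structure}
There are functions $f_{a,i}\colon[n]\to\mathbb R_{\ge0}$, each with minimum
$0$, such that $x_a(g)=\sum_i f_{a,i}(g_i)$ for all $a$ and $g$, and:
\begin{enumerate}
\item $\sum_{i,j}f_{a,i}(j)=1$ for every agent $a$;
\item for every coordinate $i$, the sum $\sum_a f_{a,i}(j)$ does not depend on $j$;
\item if $f_{a,i}\not\equiv0$ for some $i\ne a$, then $g^*\in A_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
From $\langle v_a,x_a\rangle\ge1$ we get $\langle w,x_a\rangle\ge1-\gamma$, and
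so $\langle w,x_a\rangle\ge1$. These $n$ numbers sum to $w(M)=n$, so each
equals $1$. Consequently $x_a\in V$ and $\langle z_a,x_a\rangle\ge0$.

Write $x_a(g)=\eta_a+\sum_i f_{a,i}(g_i)$, where each $f_{a,i}$ has minimum
$0$. Then $\eta_a=\min_g x_a(g)\ge0$, and
\[
1=\langle w,x_a\rangle=n\eta_a+\sum_{i,j}f_{a,i}(j).
\]
A positive entry of $x_a$ is at least $1/k>1/n$, so $\eta_a=0$. This gives the
representation and~(1). Varying only $g_i$ in the identity $\sum_a x_a(g)=1$
gives~(2). Finally, by~\eqref{eq:z},
\[
0\le\langle z_a,x_a\rangle
=n^{n-1}\sum_{i\ne a}\Bigl(n f_{a,i}(1)-\sum_j f_{a,i}(j)\Bigr).
\]
If $g^*\notin A_a$, then $f_{a,i}(1)=0$ for all $i$, and the inequality forces
$f_{a,i}\equiv0$ for all $i\ne a$. This is~(3).
\end{proof}

We say that agent $a$ \emph{uses} coordinate $i$ if $f_{a,i}\not\equiv0$. A
coordinate is \emph{active} if some agent uses it. Because the users of a good
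hold equal fractions of it, an agent can use two coordinates only in a very
restricted way.

\begin{lemma}\label{lem:two}
Suppose that agent $a$ uses two distinct coordinates $i$ and $i'$. Then no
other coordinate is active. Moreover, every positive value of $f_{a,i}$ or
$f_{a,i'}$ equals $1/\ell$ for an even integer $\ell\le k$.
\end{lemma}
\begin{proof}
Take any $j,j'$ with $f_{a,i}(j)>0$ and $f_{a,i'}(j')>0$, and a good $g^0$ with
$x_a(g^0)=0$. Obtain $g^1$ from $g^0$ by setting coordinate $i$ to $j$, obtain
$g^2$ from $g^0$ by setting coordinate $i'$ to $j'$, and obtain $g^3$ by making
both changes. Let $C_t=N_{g^t}(A)$. Every agent $b$ satisfies
\begin{equation}\label{eq:square}
x_b(g^0)+x_b(g^3)=x_b(g^1)+x_b(g^2).
\end{equation}
We have $f_{a,i}(j)=1/|C_1|$ and $f_{a,i'}(j')=1/|C_2|$, and the case $b=a$
of~\eqref{eq:square} reads
\[
\frac1{|C_3|}=\frac1{|C_1|}+\frac1{|C_2|}.
\]
So the right side of~\eqref{eq:square} never exceeds $1/|C_3|$, which implies
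$C_0\cap C_3=\emptyset$. If a third coordinate $h$ were active,
Lemma~\ref{lem:structure}(2) would give an agent $b$ with $f_{b,h}(g^0_h)>0$.
She would lie in $C_0\cap C_3$, a contradiction.

Next suppose that $|C_1|<|C_2|$, and take $b\in C_2\setminus C_1$. The right
side of~\eqref{eq:square} is $1/|C_2|<1/|C_3|$, so $b\notin C_3$ and
$|C_0|=|C_2|$. Since $|C_3|<|C_1|$, there is also an agent in
$C_1\setminus C_3$. For her, the left side of~\eqref{eq:square} is at most
$1/|C_0|=1/|C_2|$, while the right side is at least $1/|C_1|$. This is a
contradiction. By symmetry $|C_1|=|C_2|$, and so both equal $2|C_3|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $A$ is a $k$-sharing MMS allocation with $1\le k<n-r$. By
Lemma~\ref{lem:structure}, every agent uses some coordinate, and an agent $a$
who does not hold $g^*$ must use coordinate $a$. Hence
\begin{equation}\label{eq:active}
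\#\{\text{active coordinates}\}\ \ge\ n-|N_{g^*}(A)|\ \ge\ n-k\ >\ r\ \ge\ 1 .
\end{equation}

\emph{Case 1: some agent $a$ uses two coordinates $i$ and $i'$.} By
Lemma~\ref{lem:two}, exactly two coordinates are active. Then
\eqref{eq:active} forces $r=1$ and $|N_{g^*}(A)|=k=n-2$. Thus $n=k+2\ge3$ is
prime, and $k$ is odd. One of $i,i'$ differs from $a$, so $a$ holds $g^*$, and
\[
f_{a,i}(1)+f_{a,i'}(1)=x_a(g^*)=1/k .
\]
By Lemma~\ref{lem:two}, a positive term on the left equals $1/\ell$ with
$\ell\le k$ even. Since $k$ is odd, $1/\ell>1/k$, a contradiction.

\emph{Case 2: every agent uses exactly one coordinate.} Suppose that
$f_{a,i}(j)>0$ and $f_{b,i'}(j')>0$ with $i\ne i'$. These numbers are the
fractions that $a$ and $b$ hold of any good with $g_i=j$ and $g_{i'}=j'$, so
they are equal. At least two coordinates are active by~\eqref{eq:active}.
Therefore all positive values of all the functions $f_{a,i}$ equal one number
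$1/\ell$, where $\ell\in[k]$.

Fix an active coordinate $i$. Let $G$ be the set of agents who use it, and let
$\mu$ be the number of agents $a\in G$ with $f_{a,i}(1)>0$. These are exactly
the members of $G$ who hold $g^*$. Parts (1) and~(2) of
Lemma~\ref{lem:structure} give
\[
|G|=\sum_{a\in G}\sum_j f_{a,i}(j)=n\sum_{a\in G}f_{a,i}(1)=\frac{n\mu}{\ell}.
\]
Since $\ell<n$, we have $\mu<|G|$. By part~(3), every member of $G$ other than
agent $i$ holds $g^*$, so $\mu=|G|-1$. Substituting yields
\[
|G|\,(n-\ell)=n .
\]
Thus $n-\ell$ is a divisor of $n$ smaller than $n$, and so $n-\ell\le n/p$.
Hence $k\ge\ell\ge n-r$, a contradiction.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove
Theorem~\ref{thm:main}.

\section{Conclusion}

For additive valuations and equal-share costs, exact MMS can be guaranteed to
$n$ agents precisely when a good may have $n-n/p$ users. The distinction between
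even and odd $n$ in~\cite{SCB} is therefore inherent in the problem. Exact
fairness is also much more demanding than approximate fairness: it needs $k$
linear in $n$, whereas a $(1-1/k)$ fraction of MMS is available for every
$n$~\cite{SCB}.

Our counterexample has exponentially many goods and $n$ different valuations,
and we give no quantitative bound on the agents' shortfall. The instance
of~\cite{WLB} gives a weaker bound on $k$, but needs only $n^2$ goods and two
valuations. We leave open the threshold for few goods or few valuation types,
and the best fraction of MMS that can be guaranteed when $k<k^*(n)$.

\appendix
\section{From Ranks to Pieces}\label{app}

We use the matroid partition theorem~\cite{EF}. Let $(\mathcal M_a)_{a\in G}$
be finitely many matroids on a finite set $E$, with rank functions $\rho_a$.
Then $E$ can be partitioned into sets $(I_a)_{a\in G}$, with $I_a$ independent
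in $\mathcal M_a$, if and only if $|Y|\le\sum_a\rho_a(Y)$ for all
$Y\subseteq E$. Such a partition can be found in polynomial time using
independence tests.

\begin{proof}[Proof of Lemma~\ref{lem:ranks}]
Let $G$ be the team. Each member ranks the divider's pieces from best (rank
$1$) to worst (rank $n$), breaking ties arbitrarily. Let $E$ consist of $s$
copies of each piece. A subset of $E$ is independent in $\mathcal M_a$ if it
contains at most one copy of each piece, and its pieces can be matched to
distinct elements of $Q_a$ so that a piece matched to $\ell$ has rank at most
$\ell$ for $a$. This is a transversal matroid in which each element has been
replaced by $s$ parallel copies.

Let $Y\subseteq E$ contain copies of exactly $z$ different pieces. For any
member $a$, the $t$-th best of these pieces has rank at most $n-z+t$. Hence
$\rho_a(Y)\ge|Q_a\cap\{n-z+1,\dots,n\}|$. Every rank lies in exactly $s$ of the
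sets $Q_a$, so $\sum_a\rho_a(Y)\ge sz\ge|Y|$.

The theorem gives a partition $(I_a)_{a\in G}$ of $E$ into independent sets.
Since $|I_a|\le|Q_a|=sr$ and $|E|=p\cdot sr$, each $I_a$ consists of exactly
$sr$ distinct pieces, matched onto all of $Q_a$. The $s$ copies of a piece go
to $s$ different members. Finally, a chooser $a$ values the piece matched to
$\ell$ at no less than $\PROP_a+e^a_\ell$. Her total value is therefore at
least $sr\cdot\PROP_a+e^a(Q_a)\ge sr\cdot\PROP_a$.
\end{proof}

\end{document}
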